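# The cost of grid refinement in planar location problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discretizing algorithm of Carrizosa and Puerto solves a planar location problem exactly on grids of widths $\lambda^{-1},\dots,\lambda^{-m}$. We determine how many evaluations of the objective this task requires in the worst case. On the grids $\lambda^{-k}\mathbb Z^2$, with $\lambda\ge3$ a fixed integer, the best deterministic algorithm using function values needs $m^2\log_\tau\lambda+O(m)$ evaluations, where $\tau$ is the golden ratio, although the last grid alone needs only $O(m)$. The lower bound holds for Weber problems with two demand points and mixed polyhedral gauges. Its order persists for any fixed nested square grids of these widths, even with subgradients and randomization. If the grids are fixed in advance and may take $r\le m$ orientations, the best attainable order is $m^2/r$.

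**Keywords:** Location; Gauges; Grid refinement; Lower bounds

## 1. Introduction

In this paper we study the effort needed to solve a planar single-facility location problem on finer and finer grids. The problem is

(P)
$$\begin{array}{ll}\min & F(x)=\phi(\gamma_1(x-a_1),\dots,\gamma_n(x-a_n))\\ \text{s.t.} & x\in X,\end{array}$$

where the $a_i$ are demand points, the $\gamma_i$ are gauges, $\phi$ is a nondecreasing norm, and $X$ is a nonempty closed convex set.

The DALP of Carrizosa and Puerto (1995) finds the two best points of a grid by the method of Hoffman and Wolfe (1985), builds a finer grid on them, and repeats. Its authors argue that this is cheaper than treating a fine grid at once. In their examples the number of inspections per grid soon becomes nearly constant. We ask whether any implementation can guarantee such behaviour.

A *grid* of width $\delta$ and angle $\theta$ is a translate of $\delta\mathbb Z^2$ rotated by $\theta$. Fix an integer $\lambda\ge2$ and let $\delta_k=\lambda^{-k}$. A *scheme* is a sequence of grids $L_1,\dots,L_m$ of widths $\delta_1,\dots,\delta_m$. To *solve* it is to return an optimal solution of every feasible problem

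$(\mathrm P_k)$
$$\min\{F(x):x\in X\cap L_k\},\qquad k=1,\dots,m.$$

Two conventions are used throughout.

(i) Only evaluations of $F$ are counted. They may be made in any order and at any point of the plane. The set $X$ is known.

(ii) The lower bounds hold for every $X$ containing the disc of radius 3 about the origin, including $X=\mathbb R^2$. The upper bounds hold for every convex $F:\mathbb R^2\to\mathbb R$ and every $X$ contained in the disc of a given radius $R\ge3$ about the origin. Their constants depend only on $\lambda$ and $R$.

In the literature, the case of a single grid of width $\delta$ is well understood. Baes et al. (2013) treat it with a number of evaluations polynomial in $\log(1/\delta)$; Chirkov et al. (2019) show that $\log(1/\delta)$ is the exact order for comparisons; Veselov et al. (2020) attain this order using grid points only. These results leave the cost of a scheme between the orders $m$ and $m^2$. In a different setting, where the unknown is a discretized function, Richardson et al. (2025) prove that coarse-to-fine warm starts save work.

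We close the gap between $m$ and $m^2$. Let $\tau=(1+\sqrt5)/2$. For $L_k=\delta_k\mathbb Z^2$ and $\lambda\ge3$, the deterministic worst-case cost is $m^2\log_\tau\lambda+O(m)$, which is that of two complete Fibonacci searches on every grid (Theorems 1 and 3). The rule by which the DALP turns its grids does not avoid quadratic growth (Corollary 1). On fixed nested grids, neither do subgradients, randomization and errors $\delta_k^{1+\eta}$ with $\eta>0$ (Theorem 2). Suitable rotations do avoid it: among schemes fixed in advance with at most $r\le m$ angles, the best order is $m^2/r$ (Theorems 2 and 4).

## 2. A family of Weber problems

Lower bounds for a single lattice have been obtained by hiding independent searches on parallel lines (Basu and Oertel, 2017; Chirkov et al., 2019). Here a single gauge will hide such searches at all scales at once.

Let $\mathcal H$ be the set of convex functions $h:\mathbb R\to\mathbb R$ with $h(t)=|t|$ for $|t|\ge1$. These are exactly the functions
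$$h(t)=\int|t-\xi|\,d\nu(\xi),$$
where $\nu=h''/2$ is a probability measure on $[-1,1]$ with mean zero.

Take nonzero numbers $s_1,\dots,s_q$ such that
$$s_i/s_j\notin(\tfrac12,2)\quad\text{for } i\ne j. \tag{1}$$
Take also weights $w_i>0$, a gauge $\psi$ on $\mathbb R$, and functions $h_i\in\mathcal H$ with measures $\nu_i$. Define the gauges
$$\gamma_1(z)=|z_1|+\psi(z_2)+2\sum_i w_i\int\Big((4+\xi)\frac{z_2}{s_i}-z_1\Big)^+d\nu_i(\xi),$$
$$\gamma_2(z)=|z_1|+\psi(z_2)+\sum_i w_i\Big[\Big(\frac{3z_2}{s_i}+z_1\Big)^++\Big(\frac{5z_2}{s_i}+z_1\Big)^+\Big].$$
They are polyhedral when the $h_i$ are piecewise linear, as will always be the case below. We consider the Weber problem with
$$F(x)=\gamma_1(x-a_1)+\gamma_2(x-a_2),\qquad a_1=(-4,0),\quad a_2=(4,0).$$
The algorithm may know all the data except the $h_i$.

**Lemma 1.** (a) *$F(0,0)=8$, and $F(t,s_i)\ge C_i+w_ih_i(t)$ for all $t$, with equality if $|t|\le1$, where*
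$$C_i=8+2\psi(s_i)+w_i+16\sum_j w_j(s_i/s_j-1)^+.$$

(b) *For each $x$ there are an index $i$ and a number $t$, not depending on $h_1,\dots,h_q$, such that $F(x)$ is determined by $h_i(t)$. If $x\ne a_1$, then $F$ near $x$ is determined by $h_i$ near $t$.*

(c) *Let $\psi(t)=|t|$, $|s_i|\le1$ and $w_i=|s_i|/(20q)$ for all $i$. Then both gauges lie between $\|\cdot\|_2$ and $3\|\cdot\|_2$, and*
$$F(x)>F(t,s_i)+|s_i|\quad\text{whenever } |t|\le1,\ |x_2|\ge2|s_i|.$$

**Proof.** We have
$$F(x)=|x_1+4|+|x_1-4|+2\psi(x_2)+\sum_jw_jG_j(x),$$
where, with $\rho=x_2/s_j$,
$$G_j(x)=2\int((4+\xi)\rho-4-x_1)^+d\nu_j(\xi)+(3\rho-4+x_1)^++(5\rho-4+x_1)^+.$$
Without the positive parts this expression equals $16(\rho-1)$, so $G_j(x)\ge16(\rho-1)^+$. Equality holds if $|x_1|\le1$ and $\rho\notin(\frac12,2)$, because all the arguments then have the same sign. For $\rho=1$, we get $G_j(x)=h_j(x_1)+\max\{1,|x_1|\}$. Together with (1), this gives (a).

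For (b), the case $x=a_1$ is trivial, so let $z=x-a_1\neq0$. Unless $z_2\ne0$ and $s_iz_1/z_2\in[3,5]$, the argument of the $i$-th integral in $\gamma_1$ has constant sign near $z$ for $|\xi|\le1$. The integral then does not depend on $\nu_i$. By (1), at most one index is exceptional. For that index, twice the integral equals $|\rho|h_i(t)-\rho t$, with $\rho=z_2/s_i$ and $t=z_1/\rho-4$.

For (c), the definitions give $\|z\|_1\le\gamma_j(z)\le\frac32\|z\|_1$ for $j=1,2$. As $h_i\le1$ on $[-1,1]$, part (a) yields
$$F(t,s_i)\le8+2|s_i|+\frac{2+16(q-1)}{20q}|s_i|<8+3|s_i|,$$
whereas $F(x)\ge8+2|x_2|\ge8+4|s_i|$. □

## 3. A lower bound for parallel grids

Kiefer (1953) proved that Fibonacci search is optimal for unimodal functions, and Witzgall (1972) observed that convexity does not improve its worst case. We need a version of this fact in which the minimum value is controlled.

**Lemma 2.** *Requests for the values of a function can be answered in such a way that all answers exceed $\frac12$ and, after any number $n$ of requests, they agree with a piecewise linear $h\in\mathcal H$ which attains the minimum value $\frac12$ on an interval of length at least $\frac12\tau^{-n-1}$.*

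**Proof.** We proceed in rounds, starting from $h(t)=\max\{|t|,\frac12\}$. At the start of round $p\ge1$, the current $h$ agrees with all previous answers. It attains its minimum $\frac12$ exactly on an interval $[t_1,t_2]$, of length $\ell$, in which no request has been made. Requests outside this interval are answered with $h$.

When a point $t\in[t_1,t_2]$ is requested, put $\kappa=2^{-p-1}\ell/\tau^2$ and
$$h^\pm(y)=\max\{h(y),\ \tfrac12+\varepsilon(1\pm(y-t)/\kappa)\}.$$
For small $\varepsilon>0$, both functions belong to $\mathcal H$ and agree with the previous answers. We answer $\frac12+\varepsilon$, their common value at $t$. The functions $h^+$ and $h^-$ equal $\frac12$ on $[t_1,t-\kappa]$ and $[t+\kappa,t_2]$ respectively.

If one of the two parts into which $t$ divides $[t_1,t_2]$ has length at least $\ell/\tau$, we keep the corresponding function and end the round. Otherwise both parts are longer than $\ell-\ell/\tau=\ell/\tau^2$. We then wait for the next request $t'$, keep $h^+$ if $t'\ge t$ and $h^-$ if not, answer with the function kept, and end the round.

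Thus a round uses $e\in\{1,2\}$ requests, counted from $t$, and multiplies the length by at least $\tau^{-e}(1-2^{-p-1})$. The product of all the factors $1-2^{-p-1}$ is at least $\frac12$. An unfinished round can be closed with one fictitious request. □

**Theorem 1.** *Let $\lambda\ge3$ and $L_k=\delta_k\mathbb Z^2$. If a deterministic algorithm using function values solves this scheme for all Weber problems with two demand points and mixed polyhedral gauges, then on one of them it makes more than*
$$m(m+1)\log_\tau\lambda-8m$$
*evaluations.*

**Proof.** Let $\alpha=1/(\lambda-1)$ and move the origin to $(0,-\alpha)$. Since $\lambda^k\alpha-\alpha$ is an integer, the horizontal rows of $L_k$ now have ordinates $\delta_k(\mathbb Z+\alpha)$. The two rows adjacent to the axis have ordinates
$$s_k^+=\alpha\delta_k,\qquad s_k^-=-(1-\alpha)\delta_k.$$
These $2m$ numbers satisfy (1). Give $s_k^\pm$ the weight $\delta_k$ and a function $h_k^\pm$, and let $\psi(t)=\max\{t/\alpha,-t/(1-\alpha)\}$. The two rows then have the same constant in Lemma 1(a), namely
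$$C_k=8+3\delta_k+16\sum_{j>k}(\delta_k-\delta_j).$$

By Lemma 1(b), each evaluation of $F$ can be answered through one request to one of the $2m$ functions. We answer for each function separately, as in Lemma 2.

Suppose that the algorithm stops when some function, say $h_k^+$, has received at most $k\log_\tau\lambda-4$ requests. Its interval has length at least $\frac12\tau^3\delta_k>2\delta_k$. It therefore contains a point $y\in\delta_k\mathbb Z$ different from the abscissa of the solution returned for $(\mathrm P_k)$. Replace the two functions of $L_k$ by
$$\max\{h_k^+(t),\ \tfrac12+\varepsilon|t-y|\}\quad\text{and}\quad\max\{h_k^-(t),\ \tfrac12+\varepsilon\}.$$
For small $\varepsilon>0$ they belong to $\mathcal H$, and no answer changes.

By Lemma 1(a), $(y,s_k^+)$ is now the only minimizer of $F$ on the two lines $x_2=s_k^\pm$, and its value is $C_k+\frac12\delta_k>F(0,0)$. The segment from $(0,0)$ to a point of any other row crosses one of these lines. By convexity, such a point is strictly worse than $(y,s_k^+)$. Hence the solution returned is wrong.

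It follows that each $h_k^\pm$ receives more than $k\log_\tau\lambda-4$ requests. Adding up gives the result. □

The count for $L_k$ in this proof remains valid if all the functions $h_j^\pm$, $j\ne k$, are fixed and revealed in advance. Even the solutions on all coarser and finer grids do not lower it.

In the DALP, the grid $L_{k+1}$ passes through $y^1$ and has an axis parallel to $y^2-y^1$, where $y^1,y^2$ are the two best points of $X\cap L_k$. We take it square and of width $\delta_{k+1}$, as in the tables of Carrizosa and Puerto.

**Corollary 1.** *Let $\lambda\ge2$, and let the grids be generated by this rule from $L_0=\mathbb Z^2$. Whatever deterministic method based on function values is used to find the two best points, there is a Weber problem with two demand points on which the grids up to $L_m$ cost more than $\frac12m(m+1)\log_\tau\lambda-4m$ evaluations.*

**Proof.** Move the origin to $(0,-1/(\lambda+1))$. The row of the original grid $\delta_k\mathbb Z^2$ nearest to the axis has ordinate $s_k=(-1)^k\delta_k/(\lambda+1)$, and its other rows have $|x_2|\ge2|s_k|$. Apply Lemma 1(c) to $s_0,\dots,s_m$. For all choices of the $h_k$, the two best points lie on the nearest row. By induction, the rule generates the original grids $\delta_k\mathbb Z^2$. The argument of Theorem 1 now applies with one function per grid. □

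## 4. General grids and approximate solutions

A *first-order evaluation* at $x$ returns $F(x)$ and, unless $x$ is a demand point, the whole subdifferential $\partial F(x)$. The *error* of a point of $X\cap L$ is its value minus the minimum of $F$ on $X\cap L$. To fix the scale of errors, let $\mathcal W$ be the class of Weber problems with two demand points, unit weights, and polyhedral gauges between $\|\cdot\|_2$ and $3\|\cdot\|_2$.

The next lemma combines Lemma 1 with a nested-interval construction of the kind used by Nemirovsky and Yudin (1983) in one variable.

**Lemma 3.** *Let $L'_1,\dots,L'_q$ be grids of widths at most $\frac12$, and let $b$ be a positive integer. Suppose that the grids split into equally spaced rows parallel to a common direction. Suppose that consecutive points of a row are at most $6^{-b}$ apart, and that consecutive rows of $L'_i$ are $d_i$ apart, with $d_{i+1}\le d_i/8$.*

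*Let a randomized algorithm find, for each problem in $\mathcal W$ and with probability at least $\frac12$, points of all the sets $X\cap L'_i$ with errors at most $18^{-b}d_i/(240q)$. Then its expected number of first-order evaluations is at least $q(b/4-1)$ on some problem in $\mathcal W$.*

**Proof.** We take the first axis parallel to the rows, and place it so that each $L'_i$ has a row of ordinate $s_i\in[d_i/6,d_i/3]$. For given $i$, the admissible positions form closed intervals of length $d_i/6$ with period $d_i$. Each of them contains an admissible interval for $i+1$. Hence a common position exists, and it requires moving the origin by less than 1. Condition (1) holds, and the other rows of $L_i'$ have $|x_2|\ge2s_i$. We use the data of Lemma 1(c).

For words $\omega$ in the letters $\sigma=\pm1$, define $h_\emptyset(t)=|t|$, $J_\emptyset=[-1,1]$, and
$$h_{\sigma\omega}(t)=\tfrac13\big(|t+\sigma|+|t-\tfrac23\sigma|\big)+\tfrac1{18}h_\omega(6t-2\sigma),\qquad J_{\sigma\omega}=\tfrac16(J_\omega+2\sigma).$$
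The first term takes its minimum $\frac59$ throughout $J_\sigma$. Induction on the length of $\omega$ gives the following properties.

- $h_\omega\in\mathcal H$, and $h_{\omega\omega'}=h_\omega$ outside $J_\omega$ for every word $\omega'$.
- The two intervals $J_{\omega\sigma}$, $\sigma=\pm1$, are disjoint and contained in $J_\omega$.
- If $\omega$ has length $b$, then $J_\omega=[t_\omega-6^{-b},t_\omega+6^{-b}]$ for some $t_\omega$. Moreover $h_\omega(t)\ge h_\omega(t_\omega)+3^{-b}|t-t_\omega|$, with equality on $J_\omega$.

Let $h_i=h_{\omega^i}$, where $\omega^1,\dots,\omega^q$ are independent uniform words of length $b$. The row $x_2=s_i$ has a grid point with abscissa within $\frac12 6^{-b}$ of $t_{\omega^i}$. By Lemma 1(a), any point of this row with abscissa outside $J_{\omega^i}$ has error greater than
$$\tfrac12w_i18^{-b}\ge18^{-b}d_i/(240q).$$
By Lemma 1(c), so does any point of another row. A successful output therefore has its $i$-th abscissa in $J_{\omega^i}$ for every $i$.

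Fix the random choices of the algorithm. By Lemma 1(b), each evaluation is a request $(i,t)$. Treat the $q$ output abscissae as $q$ further requests. At each request, disclose letters of $\omega^i$ one at a time, until the word is exhausted or the disclosed prefix $\omega$ satisfies $t\notin J_\omega$.

The disclosed letters determine $h_i$ near $t$, and hence the answer. The other letters thus remain independent and uniform. Each new letter ends the disclosure with probability at least $\frac12$, so a request discloses at most two letters in conditional expectation. In case of success, all $qb$ letters are disclosed.

If $\bar n$ is the mean number of evaluations over the words and the random choices, it follows that $\frac12qb\le2(\bar n+q)$. □

**Theorem 2.** *Let $0<\eta\le1$. There exist $c>0$ and $m_0$, depending only on $\lambda$ and $\eta$, with the following property. Fix a scheme with $m\ge m_0$. Let a randomized algorithm solve all the $(\mathrm P_k)$ with errors at most $\delta_k^{1+\eta}$, with probability at least $\frac12$ for each problem in $\mathcal W$. Then, on some problem in $\mathcal W$, its expected number of first-order evaluations is at least*

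(a) *$cm^2/r$, if the grids have at most $r$ different angles;*

(b) *$cm^2$, if $L_1\subset L_2\subset\dots\subset L_m$.*

**Proof.** Put $b=\lfloor\frac14\eta m\log_{18}\lambda\rfloor$. For large $m$,
$$\lambda^{-m/2}\le6^{-b},\qquad \lambda^{-\eta m/2}\le18^{-b}/(240m). \tag{2}$$

(a) At least $m/(2r)$ grids with $k>m/2$ share an angle. Keep every third one, and take rows parallel to a common axis. This gives $q\ge m/(6r)$ grids, in which both spacings equal $\delta_k$. By (2), Lemma 3 applies.

(b) Let $p=\lceil(1-\eta/4)m\rceil$, and take rows parallel to an axis of $L_p$. For $k\ge p$, let $\ell_k$ be the distance between consecutive points in a row of $L_k$, and let $d_k=\delta_k^2/\ell_k$ be the distance between rows. Since the grids are nested, $\ell_k$ is nonincreasing, $\delta_k\le\ell_k\le\delta_p$, and $d_k/d_{k+1}$ is a positive integer not exceeding $\lambda^2$.

As $d_p/d_m\ge\lambda^{m-p}$, at least $(m-p)/2$ of these ratios are 2 or more. We can thus select $q\ge(m-p)/6$ grids whose row spacings decrease by factors of at least 8. Finally, $\ell_k\le\lambda^{-m/2}$ and
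$$\delta_k^{1+\eta}/d_k\le\lambda^{k-p-\eta k}\le\lambda^{-\eta m/2}.$$
By (2), Lemma 3 applies again. □

Some restriction on the errors is necessary. In the unconstrained case, errors of order $\delta_k$ are obtained by merely rounding a solution of $(\mathrm P_m)$ to the coarser grids.

## 5. An algorithm with two line searches per grid

We now show that Theorem 1 is sharp up to $O(m)$. As in Chirkov et al. (2019) and Veselov et al. (2020), we combine the shallow cuts of Nemirovsky and Yudin (1983) with the reduction of Lenstra (1983) to a bounded number of lines. The new point is that only two of these lines have to be searched.

Let $f(x)=(\operatorname{dist}(x,X),F(x))$, with values ordered lexicographically. Both components are convex. Hence, for $z$ strictly between $x$ and $y$,
$$f(z)\le\max\{f(x),f(y)\},\quad\text{with strict inequality if } f(x)\ne f(y). \tag{3}$$
Fibonacci search therefore finds the best of $n$ equally spaced collinear points with $\log_\tau n+O(1)$ evaluations.

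*The ellipses*

Let $E_0$ be the disc of radius $4R$ about the origin. Given $E_j$, use affine coordinates in which it is the unit disc. Let $I_j$ be a fixed regular 16-gon of circumradius $\frac1{20}$ centred at 0. It contains the disc of radius $\frac1{25}$.

Evaluate $f$ at the vertices of $I_j$, and let $c_j$ be the largest value, so that $f\le c_j$ on $I_j$. Rotate the coordinates so that $c_j$ is attained at $z=(\frac1{20},0)$, and put
$$E_{j+1}=\{x:\tfrac{36}{25}(x_1+\tfrac16)^2+\tfrac45x_2^2\le1\}.$$
Each step multiplies the area by $\beta=5\sqrt5/12<1$. The ellipses do not depend on any grid. As $F$ and $X$ vary, there are at most $16^j$ possible sequences $E_0,\dots,E_j$. Let $c_j^*=\min\{c_0,\dots,c_j\}$.

**Lemma 4.** *If $f(x)\le c_0$, then $x\in E_0$. If $f(y)<c_j^*$ and $f(x)\le c_j^*$, then $x,y\in E_{j+1}$.*

**Proof.** If $f(x)\le c_0$, then $\operatorname{dist}(x,X)\le6R/5$, so $x\in E_0$.

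Let $f(y)<c_j^*$. By induction, $y\in E_j$. Suppose that $y_1>\frac14$ in the coordinates above. As $\tan(\pi/16)<\frac15$, the ray from $y$ through $z$ enters $I_j$ beyond $z$. Then (3) gives $f(z)<c_j$, which is false. So $-1\le y_1\le\frac14$, and
$$\tfrac{36}{25}(y_1+\tfrac16)^2+\tfrac45y_2^2-1\le\tfrac4{25}(4y_1-1)(y_1+1)\le0.$$
Thus $y\in E_{j+1}$. By (3), the same holds for all points strictly between $x$ and $y$, and hence for $x$. □

*Treatment of one grid*

Let $L$ be a grid of width $\delta\le1$ that meets $X$. In the Euclidean norm for which $E_j$ has radius 1, let $u_j$ be a shortest nonzero vector of $L-L$, and let $\mu_j$ be its length. In this norm, the lines parallel to $u_j$ through points of $L$ have spacing
$$\Delta_j=D_j/\mu_j,\qquad\text{where } D_j=\pi\delta^2/\operatorname{area}(E_j).$$
The minimality of $u_j$ implies $\Delta_j^2+\mu_j^2/4\ge\mu_j^2$, that is, $\Delta_j\ge\frac{\sqrt3}2\mu_j$.

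Let $j_0$ be the first index with $\Delta_j>\frac1{25}$, and $j_1\ge1$ the first with $\operatorname{area}(E_j)<\delta^2/4$. Since $\Delta_j^2\ge\frac{\sqrt3}2D_j$, we have $j_0\le j_1$. For $j<j_0$, every point lies within $\frac12(\Delta_j^2+\mu_j^2)^{1/2}\le\frac1{25}$ of $L$, so $I_j$ meets $L$.

If $j_0\ge1$, take $x^0\in L\cap I_j$, where $j<j_0$ and $c_j=c^*_{j_0-1}$. If $j_0=0$, take any $x^0\in X\cap L$. In both cases,
$$f(x)<f(x^0)\ \Longrightarrow\ x\in E_0\cap E_{j_0}. \tag{4}$$
Let $\hat x$ be an evaluated vertex with $f(\hat x)=c^*_{j_1-1}$.

The *rows* are now the lines parallel to $u=u_{j_0}$ through points of $L$. The *height* is an affine function taking consecutive integer values on consecutive rows, and vanishing on a row nearest to $\hat x$. Its sign will be chosen below. It varies by less than 50 on $E_{j_0}$.

To *search* a row is to apply Fibonacci search to the shortest run of its grid points whose convex hull contains the intersection of the row with $E_0\cap E_{j_0}$. If this intersection is empty, any single grid point of the row is taken. A search costs at most $\log_\tau N(L)+O(1)$ evaluations, where
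$$N(L)=\max\{1,\min\{1/\mu_{j_0},1/\delta\}\}.$$
Let $z$ be the result of the search, and $x$ any point of the same line. Then
$$f(x)<\min\{f(x^0),f(z)\}\ \Longrightarrow\ x\in[z-u,z+u]. \tag{5}$$
Indeed, otherwise a neighbour of $z$ would lie strictly between $z$ and $x$. It would belong to the run by (4), and be better than $z$ by (3).

For a point $v$ off the row of $z$, let $S(v,z)$ be the set of grid points $y$ on the other side of that row, with height in $[-51,51]$, such that $[v,y]$ meets $[z-u,z+u]$. If the heights of $v$ and $z$ differ by at least $\frac1{50}$, similar triangles show that the size of $S(v,z)$ is bounded by an absolute constant.

The procedure is the following.

*Step 1.* Inspect $x^0$. Search row 0, obtaining $z^0$. Set $c=\min\{f(x^0),f(z^0)\}$.

*Step 2.* Find the first $j<j_1$ with $c_j<c$. If there is none, go to Step 4. If $E_j$ meets at most one row, search that row, if any, and go to Step 4.

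*Step 3.* The height now varies by at least 1 on $E_j$, and hence by at least $\frac1{25}$ on $I_j$. Choose its sign so that some vertex $v$ of $I_j$ has height at least $\frac1{50}$. Search row 1, obtaining $z^1$. Inspect $S(v,z^0)$ and $S(\hat x,z^1)$.

*Step 4.* On each row with height in $[-51,51]$ that has exactly one grid point in $E_{j_1}$, inspect that point. Return the best grid point inspected.

**Theorem 3.** *For every convex $F$ and every scheme, this procedure solves the scheme with at most*
$$2\sum_{k=1}^m\log_\tau N(L_k)+O(m)\ \le\ m^2\log_\tau\lambda+O(m)$$
*evaluations. The grid $L_{k+1}$ need not be known until $(\mathrm P_k)$ has been solved.*

**Proof.** The ellipses are shared by all the grids, and $O(m)$ of them are needed. Each grid costs at most two searches and a bounded number of other inspections. Since $N(L_k)\le\lambda^k$, the bounds follow.

For correctness, suppose that an optimal point $y\in X\cap L$ is strictly better than all the grid points inspected. By (4), $y\in E_0\cap E_{j_0}$, so $y$ is not on a searched row. By Lemma 4, also $\hat x\in E_{j_0}$. Hence the height of $y$ lies in $[-51,51]$.

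Assume first that $f(y)<f(\hat x)$. By Lemma 4, both points belong to $E_{j_1}$. Their heights differ by at least $\frac12$, since $y$ is not on row 0. A second grid point of $E_{j_1}$ on the row of $y$ would form with them a triangle of area at least $\delta^2/4$, which is impossible. So $y$ was inspected in Step 4, a contradiction.

Assume now that $f(\hat x)\le f(y)$. As $f(y)<c$, the index $j$ of Step 2 exists. We have $y\in E_j$: this is clear if $j=0$, and otherwise it follows from Lemma 4, because $c\le c^*_{j-1}$. The row of $y$ was not searched, so Step 3 was executed, and the height of $y$ is at most $-1$ or at least 2.

In the former case, $[v,y]$ crosses row 0 at a point where $f<c$, and (5) gives $y\in S(v,z^0)$. In the latter, $[\hat x,y]$ crosses row 1 at a point where $f\le f(y)$, and (5) gives $y\in S(\hat x,z^1)$. In both cases $y$ was inspected, again a contradiction. □

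**Corollary 2.** *Let $\lambda\ge3$, let $L_k=\delta_k\mathbb Z^2$, and let $X$ be the disc of radius $R$ about the origin. The least worst-case number of function values with which a deterministic algorithm solves the scheme is $m^2\log_\tau\lambda+O(m)$. This holds both for Weber problems with two demand points and mixed polyhedral gauges, and for arbitrary convex objectives.*

## 6. Rotation of the grids

The number $N(L)$ depends on the angle of $L$, but not on its translation. We first show that it is small for most angles. The averaging argument is classical in the geometry of numbers; see Eskin et al. (1998) for much more general estimates of this kind.

**Lemma 5.** *There is an absolute constant $K\ge1$ such that, for every fixed sequence of ellipses as above and every width $\delta\le1$, a grid $L$ with uniformly random angle satisfies $\mathbb E\sqrt{N(L)}\le K$.*

**Proof.** At most $8\rho^2/\delta^2$ nonzero vectors of $\delta\mathbb Z^2$ have Euclidean length at most $\rho$. Let $Q$ be an ellipse centred at 0, with radial function $\rho(\theta)$. Each nonzero vector of $L-L$ has a uniformly distributed direction. Hence the expected number of such vectors in $Q$ is at most
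$$\frac1{2\pi}\int_0^{2\pi}\frac{8\rho(\theta)^2}{\delta^2}\,d\theta=\frac{8\operatorname{area}(Q)}{\pi\delta^2}.$$
Taking for $Q$ a translate of $tE_j$, we obtain $\Pr(\mu_j\le t)\le8t^2/D_j$. By definition, $\mu_{j_0}<25D_{j_0}$, so
$$\Pr(\mu_{j_0}\le t)\le8\sum_j\min\{t^2/D_j,\ 625D_j\}\le\frac{400\,t}{1-\beta}.$$
The last inequality follows by splitting the geometric sequence $D_j$ at $t/25$. Thus $\Pr(N(L)>n)\le400/((1-\beta)n)$ for $n\ge1$, which proves the lemma. □

**Theorem 4.** *The following statements hold for the procedure of Section 5, whatever the translations of the grids.*

(a) *For $1\le r\le m$ there are angles $\theta_1,\dots,\theta_m$, taking at most $r$ values, for which the scheme costs $O(m^2/r)$ evaluations for all convex $F$ and all $X$.*

(b) *There is one infinite sequence of angles for which the first $m$ grids cost $O(m)$ evaluations, for all $m$, all convex $F$ and all $X$.*

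(c) *If $F$ and $X$ are fixed and all the grids share one uniformly random angle, the expected cost is $O(m)$.*

**Proof.** Only the first $O(m)$ ellipses affect $N(L_1),\dots,N(L_m)$. Hence there are at most $A^m$ sequences of ellipses to consider, where $A$ depends only on $\lambda$ and $R$.

Draw $r$ independent uniform angles and assign them cyclically to the grids. Each is used at most $M=\lceil m/r\rceil$ times. For a fixed sequence of ellipses, let
$$Z=\prod_{k=1}^mN(L_k)^{1/(2M)}.$$
By Hölder's inequality and Lemma 5, the product of the factors belonging to one angle has mean at most $K$. By independence, $\mathbb EZ\le K^r\le K^m$.

Markov's inequality and a union bound now show that, with probability at least $1-4^{-m}$, all the sequences satisfy $Z\le(4AK)^m$. This means
$$\sum_{k=1}^m\log N(L_k)\le2Mm\log(4AK),$$
and Theorem 3 gives (a).

For (b), draw infinitely many independent angles, and apply the same estimate with $r=m$ for every $m$. The total probability of failure is at most $\sum_m4^{-m}=\frac13$.

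Part (c) follows directly from Lemma 5 and Theorem 3. □

By Theorem 2(a), the order in part (a) is optimal for every $r\le m$, once $m$ is large. Part (c) shows why the scheme must be fixed before the problem in Theorem 2.

## 7. An example

Carrizosa and Puerto use $\lambda=10$, for which $\log_\tau\lambda\approx4.785$. The proof of Theorem 1 charges at least $2(\lfloor k\log_\tau10\rfloor-3)$ evaluations to the grid of width $10^{-k}$. Table 1 compares this worst-case count with the inspections they report for their two unconstrained problems. From width $10^{-4}$ on, it exceeds the level at which their counts settle.

Table 1. Evaluations per grid for $\lambda=10$

| Width | Their Problem 1 | Their Problem 3 | Lower bound in the worst case |
|---|---|---|---|
| $10^{-1}$ | 45 | 30 | 2 |
| $10^{-2}$ | 126 | 26 | 12 |
| $10^{-3}$ | 51 | 26 | 22 |
| $10^{-4}$ | 26 | 27 | 32 |
| $10^{-5}$ | 26 | 27 | 40 |
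| $10^{-10}$ | – | – | 88 |

## 8. Conclusions

In the worst case, solving $m$ fixed nested or parallel grids costs a factor of order $m$ more than solving the last one directly. This happens with only two demand points, and no replacement for the Hoffman–Wolfe step can prevent it. For the grids $\lambda^{-k}\mathbb Z^2$ with $\lambda\ge3$, two Fibonacci searches per grid give the exact leading term for deterministic methods based on function values. A constant average cost per grid can nevertheless be guaranteed by rotating the grids.

The constants in our $O(m)$ terms are large, and the angles of Theorem 4 are obtained by a probabilistic argument. We have not found an explicit sequence of good angles, nor the leading constant for $\lambda=2$.

## References

Baes, M., Oertel, T., Wagner, C., and Weismantel, R. (2013), "Mirror-descent methods in mixed-integer convex optimization", in: M. Jünger and G. Reinelt (eds.), *Facets of Combinatorial Optimization*, Springer, Berlin.

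Basu, A., and Oertel, T. (2017), "Centerpoints: A link between optimization and convex geometry", *SIAM Journal on Optimization* 27, 866–889.

Carrizosa, E.J., and Puerto, J. (1995), "A discretizing algorithm for location problems", *European Journal of Operational Research* 80, 166–174.

Chirkov, A.Yu., Gribanov, D.V., Malyshev, D.S., Pardalos, P.M., Veselov, S.I., and Zolotykh, N.Yu. (2019), "On the complexity of quasiconvex integer minimization problem", *Journal of Global Optimization* 73, 761–788.

Eskin, A., Margulis, G., and Mozes, S. (1998), "Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture", *Annals of Mathematics* 147, 93–141.

Hoffman, A.J., and Wolfe, P. (1985), "Minimizing a unimodal function of two integer variables", *Mathematical Programming Study* 25, 76–87.

Kiefer, J. (1953), "Sequential minimax search for a maximum", *Proceedings of the American Mathematical Society* 4, 502–506.

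Lenstra, H.W. (1983), "Integer programming with a fixed number of variables", *Mathematics of Operations Research* 8, 538–548.

Nemirovsky, A.S., and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Richardson, N.J.E., Marusenko, N., and Friedlander, M.P. (2025), "Multiscale methods for discretized continuous optimization: Convergence and cost analysis", arXiv:2512.13993.

Veselov, S.I., Gribanov, D.V., Zolotykh, N.Yu., and Chirkov, A.Yu. (2020), "A polynomial algorithm for minimizing discrete convic functions in fixed dimension", *Discrete Applied Mathematics* 283, 11–19.

Witzgall, C. (1972), "Fibonacci search with arbitrary first evaluation", *The Fibonacci Quarterly* 10, 113–134, 146.
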